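# The BDe Metric: A Derivation from the Prediction of the Next Case

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Heckerman, Geiger, and Chickering that event equivalence leads to the BDe metric, and that this metric is score equivalent. The first claim follows from databases of only two cases. The second holds because the BDe prediction of the next case is the unique solution of a maximum-likelihood problem that isomorphic structures share. The proof uses no change of variables, no arc reversals, and no graphical characterization of equivalence. The two-case argument also recovers the later result that the Dirichlet assumption is redundant.

## 1 Introduction

A Bayesian who wishes to learn a belief network needs a parameter prior for every candidate structure. Heckerman, Geiger, and Chickering (1994), whom we call HGC, showed that a few assumptions reduce all of these priors to one joint distribution $p_0$ and one equivalent sample size $N'$. Namely, every Dirichlet exponent must have the form

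$$N'_{ijk}=N'\,p_0(x_i=k,\Pi_i=j).$$

Conversely, exponents of this form are consistent with the assumptions, and the resulting *BDe metric* does not distinguish structures that encode the same independencies. We take these two statements together to be the main theorem of HGC.

The established proof has two substantial parts. One transforms densities between the parameters of a complete network and those of the joint space, by means of an $n$-variable Jacobian (Heckerman et al., 1995). Massam and Wesołowski (2016) avoid the Jacobian by expressing moments of all orders as products of rising factorials and analyzing their cancellations. The other part shows that equivalent structures are connected by reversals of covered arcs (Chickering, 1995), a result that itself rests on the characterization of equivalence by Verma and Pearl (1990). Arc reversal remains the usual route to score equivalence (Geiger and Heckerman, 2002; Grzegorczyk, 2026). An alternative uses the standard imsets of Studený (2005), and requires a proof that equivalent graphs have the same imset.

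We replace each part with a few lines about prediction. For the first, we observe that if two cases differ in a variable, and that variable is placed first in a complete structure, then the cases share only one parameter set. For the second, we observe that the BDe prediction is the maximum-likelihood fit to the real and imaginary counts combined.

Several ingredients are borrowed. Scoring a model by its successive predictions is the prequential method of Dawid (1984). The form of the best-fitting network for a given distribution is well known (e.g., Cowell, 1996), and Chickering (1995) points out that the maximum-likelihood metric is score equivalent almost by definition. Our two-case argument is a moment method, and its closest relative is the work of Massam and Wesołowski. To our knowledge, the reduction to two cases and the deduction of exact BDe equivalence from maximum likelihood are new.

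Sections 2 through 4 give the setting and the theorem. Sections 5 and 6 contain the proof. Section 7 is an extension on which the proof does not depend.

## 2 Belief Networks and Notation

Let $U=\{x_1,\ldots,x_n\}$ be a set of variables, each with finitely many states. A variable with one state has no uncertain parameters and can be deleted, so we suppose that each has at least two. The letters $u$ and $v$ denote *instances* of $U$, that is, assignments of a state to every variable. The distribution concentrated at $u$ is $\delta_u$.

A *structure* $B_S$ is a directed acyclic graph on $U$, in which $x_i$ has parents $\Pi_i$. It asserts that, in an ordering consistent with the arcs, each variable is independent of its other predecessors given its parents. Let $M(B_S)$ be the set of positive joint distributions that satisfy these assertions. By the chain rule, these are exactly the distributions

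$$g(u)=\prod_{i=1}^n g(x_i=k\mid\Pi_i=j), \tag{1}$$

where the positive conditional distributions on the right may be chosen freely. In such products, $k$ and $j$ are the state of $x_i$ and the instance of $\Pi_i$ that occur in $u$.

Structures that represent the same independence assertions are called *isomorphic*. They therefore have the same set $M(B_S)$. A structure is *complete* if, in some ordering, each variable has all of its predecessors as parents. Complete structures assert nothing, so they are all isomorphic.

The uncertain value of the conditional probability of $x_i=k$ given $\Pi_i=j$ is the parameter $\theta_{ijk}$, and $\Theta_{ij}$ is the vector of these parameters over $k$. Through Equation 1, the parameters determine an uncertain joint distribution $\Theta_U=(\theta_u)$. We write $B_S^e$ for the event associated with $B_S$, and $\langle\cdot\rangle$ for expectation. Background knowledge is left implicit.

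A *database* $D$ is a sequence of cases $C_1,\ldots,C_m$. The number of cases with $x_i=k$ and $\Pi_i=j$ is $N_{ijk}$, and $N_{ij}=\sum_kN_{ijk}$.

## 3 Dirichlet Priors: Previous Work

We adopt the five assumptions of HGC, which grew out of work by Spiegelhalter and Lauritzen (1990), Buntine (1991), and Cooper and Herskovits (1992).

**Assumption 1 (Multinomial Sample)** *Given $B_S^e$ and the parameters, the cases are independent draws from $\Theta_U$.*

**Assumption 2 (Parameter Independence)** *Given $B_S^e$, the vectors $\Theta_{ij}$ are mutually independent.*

**Assumption 3 (Complete Data)** *Every case is an instance of $U$.*

**Assumption 4 (Parameter Modularity)** *The prior for $\Theta_{ij}$ is the same in all structures that give $x_i$ the same parents.*

**Assumption 5 (Dirichlet)** *In a complete structure, each $\Theta_{ij}$ has a density proportional to $\prod_k\theta_{ijk}^{N'_{ijk}-1}$, for some exponents $N'_{ijk}>0$.*

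Any parent set $\Pi_i$ occurs in a complete structure: list $\Pi_i$, then $x_i$, then the remaining variables. Hence, by Assumption 4, every structure has Dirichlet priors, and each of its exponents is an exponent of some complete structure. We put $N'_{ij}=\sum_kN'_{ijk}$.

We need two elementary facts. First, the likelihood of $D$ is $\prod_{i,j,k}\theta_{ijk}^{N_{ijk}}$. Given $D$, the vectors $\Theta_{ij}$ are thus independent and Dirichlet with exponents $N'_{ijk}+N_{ijk}$. Taking expectations in Equation 1, we find that the distribution of the next case, which we call the *prediction* $p(\cdot\mid D,B_S^e)$, is the member of $M(B_S)$ with

$$p(x_i=k\mid\Pi_i=j,D,B_S^e)=\frac{N'_{ijk}+N_{ijk}}{N'_{ij}+N_{ij}}. \tag{2}$$

Second, we have

$$p(D\mid B_S^e)=\prod_{l=1}^m p(C_l\mid C_1,\ldots,C_{l-1},B_S^e)=\langle\theta_{C_1}\cdots\theta_{C_m}\mid B_S^e\rangle. \tag{3}$$

So the predictions determine all moments of $\Theta_U$. Polynomials are uniformly dense in the continuous functions on a simplex (the Weierstrass theorem), and therefore *the predictions determine the prior for $\Theta_U$*.

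## 4 Event Equivalence and the Main Theorem

*Event equivalence* is the property that isomorphic structures correspond to one event. Its consequence for parameter priors is that isomorphic structures must give $\Theta_U$ the same distribution. This is condition (a) below. In particular, all complete structures share an event, written $B_{S_C}^e$.

Two cases can already reveal a violation. Take two binary variables $x$ and $y$, set every exponent to 1, and observe the case $xy$. The structure $x\to y$ now gives the case $x\bar y$ probability $\frac23\cdot\frac13$, whereas $y\to x$ gives it probability $\frac13\cdot\frac12$. Condition (b), which we add to the theorem of HGC, says that no such discrepancy occurs.

**Theorem 1** *Under Assumptions 1 through 5, the following conditions are equivalent.*

*(a) Any two isomorphic structures give $\Theta_U$ the same prior.*

*(b) All complete structures agree on the probability of each database of two cases.*

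*(c) There are a number $N'>0$ and a positive joint distribution $p_0$ such that, in every structure,*

$$N'_{ijk}=N'\,p_0(x_i=k,\Pi_i=j). \tag{4}$$

*When these conditions hold, $p_0=p(\cdot\mid B_{S_C}^e)$, the prior for $\Theta_U$ given $B_{S_C}^e$ is Dirichlet with exponents $N'p_0(u)$, and isomorphic structures agree on the probability of every database. Moreover, every pair $(N',p_0)$ as in (c) arises from priors that satisfy the assumptions.*

Equation 4 is Equation 15 of HGC.[^1] The distribution $p_0$ is the one encoded by their prior network, and the score $p(B_S^e)\,p(D\mid B_S^e)$ with these exponents is the BDe metric. The factor $p(B_S^e)$ is common to structures that share an event, so the theorem includes score equivalence.

That (a) implies (b) is immediate from Equation 3. We prove that (b) implies (c) in Section 5, and the remaining claims in Section 6.

[^1]: That equation is printed with $N'_{ijk}+1$ on the left. Under the convention of Assumption 5 the $+1$ should be absent, as it is in HGC's formula for $N'_{ij}$ and in their numerical example.

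## 5 The Equivalent Sample Size

Assume (b). All complete structures then share the distribution $p_0$ of the first case, which is positive by Equation 2. They also share the distribution $p(\cdot\mid u)$ of the second case given that the first is $u$. We compute this distribution and then read the exponents from it.

For each $i$, choose a complete structure in which $x_i$ comes first, and let $N'_i$ be the sum of the exponents of $x_i$ in that structure. Suppose that $u$ and $v$ differ in $x_i$, and consider how observing $u$ changes the factors (Equation 2) of the probability of $v$. The factor for $x_i$ keeps its numerator, and its denominator grows from $N'_i$ to $N'_i+1$. Every other variable has $x_i$ as a parent, so its parent instances in $u$ and $v$ differ, and its factor is unchanged. Thus,

$$p(v\mid u)=\frac{N'_i}{N'_i+1}\,p_0(v). \tag{5}$$

Taking $u$ and $v$ to differ in *every* variable, we see that the numbers $N'_i$ have a common value $N'$. Any two distinct instances differ in *some* variable, so $p(v\mid u)=N'p_0(v)/(N'+1)$ for all $v\ne u$. The remaining probability belongs to $u$, and hence

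$$p(\cdot\mid u)=\frac{N'p_0+\delta_u}{N'+1}. \tag{6}$$

Now take any exponent $N'_{ijk}$ of any complete structure, and choose $u$ with $\Pi_i=j$ and $x_i\ne k$. We compute the reciprocal of $p(x_i=k\mid\Pi_i=j)$ before and after observing $u$. Equations 2 and 6 give

$$\frac{N'_{ij}}{N'_{ijk}}=\frac{N'p_0(\Pi_i=j)}{N'p_0(x_i=k,\Pi_i=j)},\qquad
\frac{N'_{ij}+1}{N'_{ijk}}=\frac{N'p_0(\Pi_i=j)+1}{N'p_0(x_i=k,\Pi_i=j)}.$$

Subtracting the first equality from the second yields Equation 4. Because every exponent occurs in a complete structure, (c) follows. $\square$

## 6 Score Equivalence of the BDe Metric

Let $N'>0$ and a positive distribution $p_0$ be arbitrary, and give each structure independent Dirichlet priors with the exponents in Equation 4. These priors satisfy Assumptions 2, 4, and 5, which proves the last sentence of Theorem 1. By Section 3, they are the only priors that satisfy the assumptions and (c) with this pair.

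Given a database $D$, pool the imaginary and real cases into the positive distribution

$$f_D=\frac{N'p_0+\delta_{C_1}+\cdots+\delta_{C_m}}{N'+m}, \tag{7}$$

which involves no structure. Equations 2 and 4 say that the prediction under $B_S$ is the member of $M(B_S)$ whose conditional probabilities are $f_D(x_i=k\mid\Pi_i=j)$.

For any $g\in M(B_S)$, Equation 1 gives

$$\sum_u f_D(u)\log g(u)=\sum_{i,j}f_D(\Pi_i=j)\sum_k f_D(x_i=k\mid\Pi_i=j)\,\log g(x_i=k\mid\Pi_i=j).$$

For positive probability vectors $a$ and $b$, we have $\sum_ka_k\log(b_k/a_k)\le\sum_k(b_k-a_k)=0$, with equality only if $b=a$. Each inner sum above is therefore largest exactly when the conditional probabilities of $g$ equal those of $f_D$. That is, the maximizer is unique, and

$$p(\cdot\mid D,B_S^e)=\operatorname*{arg\,max}_{g\in M(B_S)}\ \sum_u f_D(u)\log g(u). \tag{8}$$

The right side depends on $B_S$ only through $M(B_S)$. Consequently, isomorphic structures make the same predictions. By Equation 3, they give the same probability to every database and the same prior to $\Theta_U$. This proves (a).

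Finally, if $B_S$ is complete, then $f_D$ itself lies in $M(B_S)$ and is the prediction. The empty database gives $p(\cdot\mid B_{S_C}^e)=p_0$. A Dirichlet prior on $\Theta_U$ with exponents $N'p_0(u)$ also predicts $f_D$, by Equation 2 applied to a single variable whose states are the instances of $U$. Since predictions determine the prior, this Dirichlet distribution is the prior given $B_{S_C}^e$. The proof of Theorem 1 is complete. $\square$

To illustrate, take the two-variable example of HGC, in which $N'=12$ and the imaginary counts for $xy$, $x\bar y$, $\bar xy$, and $\bar x\bar y$ are 3, 3, 2, and 4. After the case $xy$, the probability that it recurs is $\frac7{13}\cdot\frac47$ under $x\to y$ and $\frac6{13}\cdot\frac46$ under $y\to x$. Both equal $f_D(xy)=\frac4{13}$.

## 7 Removing the Dirichlet Assumption

Geiger and Heckerman (1997) showed, by solving a functional equation for positive densities, that Assumption 5 follows from the other assumptions and event equivalence. Massam and Wesołowski (2016) prove the characterization without densities. Related moment and Bayesian arguments are due to Bobecka and Wesołowski (2009) and Ramamoorthi and Sangalli (2007). We have not been able to consult these last two papers, and we claim no priority for this section.

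The result follows if we repeat the argument for Equation 6 after an arbitrary database. The ratio in Equation 9 below is the *relevance quotient* of inductive logic. That an invariant relevance quotient leads to Dirichlet predictions is known (Costantini, 1979; see Zabell, 1982, for the related postulate of Johnson), and we include the short argument.

**Theorem 2** *Let $n\ge2$, and let $\Theta_U$ be almost surely positive and not almost surely constant. Suppose that, for each $i$, the marginal distribution of $x_i$ under $\Theta_U$ and the conditional distributions of the other variables given each state of $x_i$ are mutually independent. Then $\Theta_U$ is Dirichlet.*

**Proof.** Draw cases independently from $\Theta_U$, and fix a database $D$. For a given $i$, write $\theta_u=\phi_k\psi_k(u)$, where $k$ is the state of $x_i$ in $u$, $\phi$ is the marginal distribution, and $\psi_k$ is the conditional distribution given $x_i=k$. The likelihood factors accordingly, so $\phi,\psi_1,\psi_2,\ldots$ remain independent given $D$. If $x_i$ has distinct states $k$ and $k'$ in $u$ and $v$, the conditional factors cancel from the following ratio:

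$$\frac{p(v\mid D,u)}{p(v\mid D)}=\frac{\langle\theta_u\theta_v\mid D\rangle}{\langle\theta_u\mid D\rangle\langle\theta_v\mid D\rangle}=\frac{\langle\phi_k\phi_{k'}\mid D\rangle}{\langle\phi_k\mid D\rangle\langle\phi_{k'}\mid D\rangle}. \tag{9}$$

Call the last expression $R_i(k,k')$. Whenever $h\ne i$, $k\ne k'$, and $l\ne l'$, there is a pair $u,v$ in which $x_i$ has the states $k,k'$ and $x_h$ has the states $l,l'$. Thus $R_i(k,k')=R_h(l,l')$. Because $n\ge2$, all of these ratios equal one number $c_D>0$, and so

$$p(\cdot\mid D,u)=c_D\,p(\cdot\mid D)+(1-c_D)\,\delta_u. \tag{10}$$

Let $p_0$ be the distribution of the first case. For the empty database, Equation 10 shows that $\theta_u$ has variance $(1-c_\emptyset)\,p_0(u)(1-p_0(u))$. Some variance is positive, so $c_\emptyset<1$, and we may write $c_\emptyset=N'/(N'+1)$ with $N'>0$.

For $u\ne v$, two applications of Equation 10 give

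$$p(\cdot\mid D,u,v)=c_{D,u}\,c_D\,p(\cdot\mid D)+c_{D,u}(1-c_D)\,\delta_u+(1-c_{D,u})\,\delta_v.$$

The left side is unchanged when $u$ and $v$ are exchanged. Comparing the two expressions at a third instance gives $c_{D,u}=c_{D,v}$. Comparing them at $u$ then gives $c_{D,u}(1-c_D)=1-c_{D,u}$, or $c_{D,u}=1/(2-c_D)$. By induction on the number $m$ of cases, $c_D=(N'+m)/(N'+m+1)$, and Equation 10 yields $p(\cdot\mid D)=f_D$. As in Section 6, these predictions identify the prior as Dirichlet with exponents $N'p_0(u)$. $\square$

To apply the theorem, suppose that $n\ge2$, that the parameters have densities, and that event equivalence and Assumptions 1 through 4 hold. In a complete structure with $x_i$ first, $\phi,\psi_1,\psi_2,\ldots$ are functions of disjoint collections of the vectors $\Theta_{ij}$, so they are independent. Hence $\Theta_U$ is Dirichlet given $B_{S_C}^e$. The parameters of a complete structure are functions of $\Theta_U$, and so they have the priors constructed in Section 6. Thus Assumption 5 holds, and with it Equation 4.

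## 8 Limitations of the Approach

Equation 8 relies on the prediction being a member of $M(B_S)$, which holds for complete discrete data. It does not cover the Gaussian counterpart of the BDe metric, which the method of arc reversals does cover. Also, like HGC, we require priors for all complete structures. When only some orderings are allowed, more priors can be consistent, as Massam and Wesołowski (2016) describe.
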